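# Binocular Target Tracking without Side Information: Global Convergence and Minimax Error under Small Range Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two planar single-integrator vehicles must hold a prescribed triangle with a target. They know their baseline and share their distances to the target. Chang et al. studied this task with exact distances and with knowledge of the side of the baseline on which the target lies. We remove the side information. With exact distances and a stationary target, a memoryless law without a speed limit makes every formation globally exponentially stable. With exact distances and speed limit $V$, a sampled law drives the error to zero exponentially whenever the target speed has a known bound $\varepsilon<V$. With range errors of known bound $\delta$, sufficiently small relative to the baseline, the least worst-case steady error has order
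$$\delta+\min\{\delta/\sin\theta,\ \sqrt{\rho\delta},\ \varepsilon R/V\}.$$
Here $\theta$ is the desired angle at the target, $R$ is the longer desired range, and $\rho$ is the product of the desired ranges divided by the baseline length. The constants and the noise threshold depend only on the speed margin $1-\varepsilon/V$, not on the shape of the formation. For fixed $\varepsilon>0$ and $\delta\to0$, we find the exact leading constant for noncollinear formations when $\varepsilon<V/\sqrt2$, and for collinear formations of three distinct points when $\varepsilon<V$.

## I. Introduction

This paper asks how accurately two vehicles can keep a formation with an uncooperative target when they sense only their distances to it. The starting point is the binocular scheme of Chang, Sun, Zhou, Wang, Shen and Hu [1], which describes the target in elliptic coordinates with the vehicles as foci. Their Theorem 1 states exponential stability for a stationary target. Their Theorem 2 bounds the steady error by a multiple of the speed of a slow target. Both require exact distances and a sensor that reports the side of the baseline on which the target lies.

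Range-only control has a large literature. Motion is used to recover the missing direction in station keeping [2], formation control [3], circumnavigation under slow drift [4] and pursuit [5]. The paper [6] steers one vehicle to a given distance from a moving target. Closest to our setting, Liu et al. [7], [8] encircle a moving target with two agents by using the difference of squared ranges along a rotating baseline. They need no side information and prove upper bounds on a residual error. Moving leaders are tracked with prescribed performance in [9] and exactly in [10], but those followers measure bearings or relative positions. These works do not determine the best accuracy that a pair of range sensors can attain.

Two difficulties limit this accuracy. The target and its mirror image in the baseline give the same readings. Moreover, near the baseline the ranges are insensitive, to first order, to lateral motion of the target. A scalar version of the first difficulty is treated as a dual control problem in [11]. The effect of geometry and of bounded errors on static localization is studied in [12], [13]. In tracking, the vehicles can gain information by moving, while the target can move so as to hide it.

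We make three contributions, none of which uses side information.

1. For exact ranges, we obtain global exponential stability of every formation with a stationary target (Theorem 1). This includes formations at which the law of [1] is not exponentially stable. We also replace the residual error of [1] by exponential convergence to zero for every known speed bound $\varepsilon<V$ (Theorem 2).
2. For small range errors and a fixed speed margin, we determine the minimax steady error up to constant factors, uniformly over all formations (Theorem 3). The lower bound applies to every causal deterministic controller.
3. We find the exact small-noise asymptotics for noncollinear formations when $0<\varepsilon<V/\sqrt2$, and for collinear formations of distinct points when $0<\varepsilon<V$ (Theorem 4).

Theorem 1 adapts the rotation idea of [4], [7]. The main results are Theorems 2–4, which to our knowledge are new.

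## II. Preliminaries and Problem Statement

### A. Vehicles and measurements

We identify the plane with $\mathbb C$, write $\mathrm j$ for the imaginary unit, and set $\langle v,w\rangle=\operatorname{Re}(\bar vw)$. The function $\operatorname{sat}$ clips a real number to $[-1,1]$. The vehicles obey
$$\dot p_i=u_i,\qquad i\in\{1,2\}.$$
The target path $P(t)$ is an arbitrary $\varepsilon$-Lipschitz function, and $d_i=|P-p_i|$.

**Assumption 1.** $p_1(0)\ne p_2(0)$.

**Assumption 2.** One controller commands both vehicles. It knows $p_2-p_1$ exactly, knows the bounds $\varepsilon,\delta\ge0$, and receives measurable readings $\hat d_i$ with
$$|\hat d_i(t)-d_i(t)|\le\delta. \tag{1}$$
It has no other information about the target.

### B. Formations in elliptic coordinates

Let $m=(p_1+p_2)/2$ and $p_2-p_1=2cg$, where $c>0$ and $|g|=1$. The local position and the elliptic coordinates of the target are given by
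$$z=x+\mathrm jy=\bar g(P-m)=c\cosh(\xi+\mathrm j\eta),\qquad \xi\ge0.$$
Then $d_1=|z+c|$ and $d_2=|z-c|$, and
$$\cosh\xi=\frac{d_1+d_2}{2c},\qquad \cos\eta=\frac{d_1-d_2}{2c},\qquad x=\frac{d_1^2-d_2^2}{4c}. \tag{2}$$

A *formation* is a triple $(c^*,\xi^*,\eta^*)$ with $c^*>0$. Put $a=\cosh(\xi^*+\mathrm j\eta^*)$ and $z^*=x^*+\mathrm jy^*=c^*a$. After relabelling the vehicles and reflecting the plane, we may assume $x^*,y^*\ge0$.

The desired foci are $o_1=-c^*$ and $o_2=c^*$, and the desired ranges are $d_i^*=|z^*-o_i|$. We write $R=d_1^*$ and $r=d_2^*$, so that $y^*\le r\le R$ and $c^*\le R\le r+2c^*$. Define
$$\rho=\frac{rR}{2c^*}=\frac{c^*}{2}\left(\sinh^2\xi^*+\sin^2\eta^*\right).$$
If $r>0$, the angle $\theta\in[0,\pi]$ between the two desired lines of sight satisfies $\sin\theta=y^*/\rho$. The formation is *collinear* if $y^*=0$.

The *fixation point* $q=m+a(p_2-p_1)/2$ is the place where the target should be. We set
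$$e=\bar g(P-q)=z-ca,\qquad \mathcal E=\max\{|P-q|,\ R\,|c/c^*-1|\}.$$
The tracking error $\mathcal E$ vanishes exactly in the desired formation. Since $z\pm c=(z^*\pm c^*)c/c^*+e$,
$$|d_i-d_i^*|\le2\mathcal E,\qquad |y-y^*|\le2\mathcal E. \tag{3}$$

**Remark 1.** Near a formation with $\xi^*>0$, $\mathcal E$ is equivalent to the coordinate error of [1], with $\eta$ taken modulo $2\pi$. Unlike that error, $\mathcal E$ is continuous when the target crosses the segment between the vehicles.

### C. Problem statement

A *controller with speed limit $V$* maps reading signals to $V$-Lipschitz vehicle paths, in such a way that the paths on $[0,t]$ depend only on the readings on $[0,t)$. A *run* consists of a target path, with any starting point, and of readings that satisfy (1) along the vehicle paths they produce.

**Problem 1.** For $\delta=0$, make $\mathcal E(t)\to0$ on every run. For $\delta>0$, determine
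$$J^*=\inf_{\text{controllers}}\ \sup_{\text{runs}}\ \limsup_{t\to\infty}\mathcal E(t),$$
where the infimum is over controllers with speed limit $V$.

The answers involve three lengths:
$$A=\min\{\delta/\sin\theta,\sqrt{\rho\delta}\},\qquad B=\delta+A,\qquad \Psi=\delta+\min\{A,\varepsilon R/V\}. \tag{4}$$
The term $\delta/\sin\theta=\rho\delta/y^*$ is omitted for collinear formations.

## III. Binocular Tracking without Side Information

### A. Collective control inputs

Following the binocular principle of [1], we command a translation, a rotation and a scaling. We center them at the fixation point. Given $v\in\mathbb C$ and $\omega,\dot c\in\mathbb R$, take
$$u_1=g\,[v-(a+1)(\dot c+\mathrm j\omega c)],\qquad u_2=g\,[v-(a-1)(\dot c+\mathrm j\omega c)]. \tag{5}$$
Then $\dot q=gv$ and $\dot g=\mathrm j\omega g$, so
$$\dot e=w-v-\mathrm j\omega e,\qquad w=\bar g\dot P,\quad |w|\le\varepsilon. \tag{6}$$
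When $c\equiv c^*$, we have $|u_i|\le|v|+R|\omega|$. Any collective input that is not mentioned below is zero, and differential inequalities hold almost everywhere.

**Lemma 1.** Fix $\kappa>0$ and a unit vector $n$. Write $\bar ne=X+\mathrm jY$ and $\|e\|^2=X^2-XY+Y^2$, so that $\frac12|e|^2\le\|e\|^2\le\frac32|e|^2$. If $\omega=2\kappa$ and $v=2\kappa(X+\nu)n$ for a real signal $\nu$, then
$$\frac{d}{dt}\|e\|\le-\kappa\|e\|+\sqrt{3/2}\,(\varepsilon+2\kappa|\nu|).$$

**Proof.** For $w=0$ and $\nu=0$, equation (6) reads $\dot X=2\kappa(Y-X)$, $\dot Y=-2\kappa X$. This gives $\frac{d}{dt}\|e\|^2=-2\kappa\|e\|^2$. The remaining term $w-2\kappa\nu n$ adds at most its own $\|\cdot\|$-norm to $\frac d{dt}\|e\|$. ∎

### B. Global stability for a stationary target

Consider the memoryless law
$$\dot c=\kappa(c^*-c),\qquad \omega=2\kappa,\qquad v=2\kappa c\,(\cosh\xi\cos\eta-\cosh\xi^*\cos\eta^*). \tag{7}$$
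By (2), it can be computed from the distances alone.

**Theorem 1.** Let $\delta=0$ and impose no speed limit. For every formation, every $\kappa>0$ and every initial state satisfying Assumption 1, the law (5), (7) keeps $c(t)\ge\min\{c(0),c^*\}$ and gives
$$\mathcal E(t)\le\sqrt3\exp(-\kappa t)\,\mathcal E(0)+\sqrt3\,\varepsilon/\kappa .$$
In particular, the formation is globally exponentially stable when the target is stationary.

**Proof.** The first equation of (7) gives $c(t)-c^*=(c(0)-c^*)\exp(-\kappa t)$. The third says that $v=2\kappa\operatorname{Re}e$. Apply Lemma 1 with $n=1$ and $\nu=0$, and integrate. ∎

**Remark 2.** Under (7) the vehicles keep circling the target. For $y^*>0$, every globally convergent memoryless time-invariant law without side information must keep moving. If it rested in the desired formation, it would also rest in the mirror image.

**Remark 3.** For $c=c^*$, equation (23) of [1] can be rewritten as
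$$\dot\eta=-\frac{\kappa_\eta}{c^*}\,\frac{\sinh\xi\cosh\xi}{\sinh^2\xi+\sin^2\eta}\,(\eta-\eta^*).$$
Let $\xi^*=0$ and $0<\eta^*<\pi$, and start nearby with $\eta\ne\eta^*$. Exponential stability would make the coefficient integrable in time, and then $\eta-\eta^*$ would have a nonzero limit. Thus [1, Theorem 1] does not hold for these formations, whereas Theorem 1 above covers them.

### C. Tracking a moving target under a speed limit

For $c=c^*$, define the estimate $\hat z=c^*\cosh(\hat\xi+\mathrm j\hat\eta)$, with $\hat\xi\ge0$ and $\hat\eta\in[0,\pi]$, by
$$\cosh\hat\xi=\max\Big\{1,\frac{\hat d_1+\hat d_2}{2c^*}\Big\},\qquad \cos\hat\eta=\operatorname{sat}\frac{\hat d_1-\hat d_2}{2c^*}.$$
It approximates the folded position $z^+=x+\mathrm j|y|$ wherever the target is.

**Lemma 2.** If $c=c^*$, $0<\gamma\le1$ and $\delta\le\gamma^2c^*/100$, then
$$|\hat z-z^+|\le\max\{\gamma|e|,\ 100B/\gamma\}.$$

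See Proof A in the Appendix. The next controller recovers the sign of $y$ by short probing motions. Their size follows a shrinking error bound, as in the zooming technique of quantized control [14].

**Theorem 2.** Let $0<\sigma<1$, $\varepsilon\le(1-\sigma)V$, $K=10^6\sigma^{-4}$ and $0\le\delta\le c^*/K$. For every formation and every $\kappa>0$, there is a sampled controller with speed limit $V$ such that, on every run,
$$\mathcal E(t)\le KB+c^*\exp(-\kappa t)\quad\text{for all sufficiently large }t.$$
If $\delta=0$, the error therefore tends to zero exponentially. If $\delta>0$, the controller can recognize a finite time at which $c=c^*$ and $|e|\le KB$.

**Proof.** First scale the baseline with $|\dot c|=Vc^*/R$ until $c=c^*$, at a time $t_0$. By (5), this respects the speed limit. From then on the vehicles only translate, so $\dot e=w-v$. Put
$$\gamma=\sigma^2/100,\qquad F(t)=\tfrac12\big(KB+c^*\exp(-\kappa t)\big),$$
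and note that $K=100/\gamma^2$.

The controller works in cycles. Cycle $k$ begins at time $t_k$ with a known number $U_k\ge\max\{|e(t_k)|,F(t_k)\}$. We can take $U_0=\max\{\hat d_1(t_0)+\delta+R,\ F(t_0)\}$. Within a cycle write $U=U_k$ and $\mu=\sigma U/24$.

• *Step 1: probing.* Apply $v=-\mathrm jV$ for a time $\mu/V$. The ordinate rises from $y_0$ to $y_1$, where $\sigma\mu\le y_1-y_0\le2\mu$, and $|e|\le U+2\mu\le2U$ throughout.

Let $\hat z_0,\hat z_1$ be the estimates before and after the probe. Since $U\ge50B/\gamma^2$, Lemma 2 bounds their errors by $2\gamma U<\sigma\mu/2$. Set $\tilde z=\hat z_1$ if $\operatorname{Im}\hat z_1\ge\operatorname{Im}\hat z_0$, and let $\tilde z$ be the conjugate of $\hat z_1$ otherwise.

If $y_0\ge0$, then $|y|$ has risen by at least $\sigma\mu$. If $y_1\le0$, it has fallen by at least $\sigma\mu$. In both cases the correct side is chosen. In the remaining case $0<y_1<2\mu$, and a wrong choice adds at most $4\mu$ to the error. Hence $|\tilde z-z|\le5\mu$ at the end of the probe.

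• *Step 2: pursuit.* Let $\Lambda=|\tilde z-z^*|\le U+7\mu$. Apply $v=V(\tilde z-z^*)/\Lambda$ for a time $\Lambda/V$, skipping this step if $\Lambda=0$. After the vehicles have travelled a distance $\lambda\le\Lambda$,
$$|e|\le5\mu+(\Lambda-\lambda)+(1-\sigma)\lambda .$$
Thus $|e|\le U+12\mu\le3U/2$ during the whole cycle. At its end $t_{k+1}$, we have $|e|\le(1-\sigma)U+12\mu=(1-\sigma/2)U$. We may therefore set
$$U_{k+1}=\max\{(1-\sigma/2)U_k,\ F(t_{k+1})\}. \tag{8}$$

• *Step 3: convergence.* The cycle lengths satisfy
$$\frac{\sigma F(t_k)}{24V}\le t_{k+1}-t_k\le\frac{2U_k}{V}.$$
The lower bound gives $t_k\to\infty$. By (8), $U_k$ then decreases to $KB/2$. If $\delta>0$, it follows that $U_k\le KB$ for some $k$, which proves the last assertion.

Next, $F(t_{k+1})/F(t_k)\to1$. For $B>0$ this holds because $F$ has a positive limit, and for $B=0$ because the cycle lengths tend to zero. Dividing (8) by $F(t_{k+1})$ gives
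$$\frac{U_{k+1}}{F(t_{k+1})}=\max\Big\{\big(1-\tfrac\sigma2+o(1)\big)\frac{U_k}{F(t_k)},\ 1\Big\}.$$
So $U_k=F(t_k)$ for all large $k$. For large $k$ and $t\in[t_k,t_{k+1}]$, we obtain $\mathcal E(t)\le\frac32F(t_k)\le2F(t)$. ∎

**Remark 4.** The condition $\varepsilon<V$ is necessary. A target that starts at distance $D>R$ from $p_1(0)$ and flees radially at speed $V$ keeps $d_1\ge D$. By (3), $\mathcal E\ge(D-R)/2$ at all times.

### D. The minimax error for every formation

**Theorem 3.** Let $0<\sigma<1$ and $K=10^6\sigma^{-4}$. For every formation, every $0\le\varepsilon\le(1-\sigma)V$ and every $0<\delta\le c^*/(13K)^2$,
$$\Psi/13\le J^*\le K\Psi ,$$
where $\Psi$ is given by (4). The lower bound holds for all $\varepsilon\ge0$ and $0<\delta\le c^*$.

The lower bound uses the standard device of two indistinguishable hypotheses; see [15] for its use in another tracking model. Here the second hypothesis has to move in response to the vehicles.

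Let $0<E<R$. A *decoy of level $E$* consists of numbers $T>0$ and $\delta'<\delta$ and a continuous rule
$$P'(t)=\Gamma(t,p_1(t),p_2(t),P_0),\qquad 0\le t\le T,$$
defined for $p_1\neq p_2$, with $P'(0)=P_0$. We require the following for every fixed point $P_0$ and all $V$-Lipschitz vehicle paths. If the tracking errors of $P_0$ and of $P'$ are both below $E$ throughout $[0,t_1]\subseteq[0,T]$, then:

- (i) $P'$ is $\varepsilon$-Lipschitz on $[0,t_1]$;
- (ii) on $[0,t_1]$, each vehicle's ranges to $P_0$ and $P'$ differ by at most $2\delta'$;
- (iii) $t_1<T$.

The two hypotheses share the same fixation point. To verify (iii), it therefore suffices to show that $t_1=T$ would imply $|P'(T)-P_0|\ge2E$.

**Lemma 3.** For $\delta>0$ we have $J^*\ge\delta$. If a decoy of level $E$ exists, then also $J^*\ge E$.

See Proof B in the Appendix.

**Proof of Theorem 3.**

• *Step 1: upper bound.* If $A\le\varepsilon R/V$, then $\Psi=B$ and Theorem 2 applies. Suppose instead that $\Psi=\delta+\varepsilon R/V<B$.

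Since $B/R\le\delta/c^*+\sqrt{\delta/(2c^*)}$, the assumption on $\delta$ gives $KB\le R/13$. In particular, $10\Psi<R/10$. Run the controller of Theorem 2 until it recognizes that $c=c^*$ and $|e|\le KB$. Then put $\kappa=V/(4R)$ and $n=(z^*-o_1)/R$, and switch to
$$\omega=2\kappa,\qquad v=2\kappa R\,\operatorname{sat}\Big(\frac{\hat d_1-R}{R}\Big)\,n .$$
The vehicle speeds are at most $4\kappa R=V$.

In the notation of Lemma 1, $\|e\|<R/10$ at the switching time, and $d_1=|R+X+\mathrm jY|$. As long as $\|e\|\le R/10$, the saturation is inactive and
$$0\le d_1-R-X\le\frac{Y^2}{2(R+X)}\le\frac{|e|^2}{R}\le\frac{\|e\|}{5}.$$
So Lemma 1 applies with $|\nu|\le\delta+\|e\|/5$. Using $\sqrt{3/2}<5/4$, we get
$$\frac d{dt}\|e\|\le-\frac\kappa2\|e\|+\frac54(\varepsilon+2\kappa\delta)\le-\frac\kappa2\big(\|e\|-10\Psi\big).$$
Hence $\|e\|$ stays below $R/10$, and $\limsup\mathcal E\le10\sqrt2\,\Psi\le K\Psi$.

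• *Step 2: a rotating decoy.* Let $L=\min\{A,\varepsilon R/V\}$. It suffices to show that $J^*\ge\max\{\delta,L/12\}$, because this maximum is at least $(\delta+L)/13$. By Lemma 3 we may assume $L>\delta$, so $r>0$ and $\varepsilon>0$.

We have $y^*L\le\rho\delta$ and $L^2\le\rho\delta$. Also $\rho\delta\le r\delta+r^2\delta/(2c^*)\le rL+r^2/2$, which gives $L\le3r/2$. Put $E=L/12\le r/8$. By (3), a hypothesis with error below $E$ satisfies
$$\tfrac34R\le d_1\le\tfrac54R,\qquad d_2\ge\tfrac34r,\qquad c\le\tfrac98c^*,\qquad |y|\le y^*+L/6. \tag{9}$$
Rotate the target about vehicle 1:
$$P'=p_1+\exp(\mathrm j\alpha)(P_0-p_1),\qquad \alpha=\frac{\varepsilon t}{2R},\qquad 0\le t\le T=\frac{L}{2\varepsilon}.$$
Then $0\le\alpha\le L/(4R)\le\min\{3/8,\ \varepsilon/(4V)\}$.

• *Step 3: verification.* Property (i) holds because
$$|\dot P'|\le\alpha V+\dot\alpha\,d_1\le\varepsilon/4+5\varepsilon/8<\varepsilon.$$

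The two ranges from vehicle 1 are equal. For vehicle 2, the law of cosines gives $d_2^2=d_1^2+4c^2-4cd_1\cos\phi$, where $\phi$ is the signed angle at vehicle 1 and $d_1\sin\phi=y$. By (9), replacing $\phi$ with $\phi+\alpha$ changes $d_2^2$ by at most
$$4c|y|\alpha+2cd_1\alpha^2\le\frac{c^*}{R}\Big(\frac98y^*L+\frac3{16}L^2+\frac{45}{256}L^2\Big)\le\frac{3c^*\rho\delta}{2R}=\frac{3r\delta}{4}.$$
The two ranges from vehicle 2 add up to at least $3r/2$, so they differ by at most $\delta/2$. This proves (ii).

Finally, $2\sin(\alpha/2)\ge0.99\alpha$ for $0\le\alpha\le3/8$. At time $T$ we would have $|P'-P_0|\ge0.99\cdot\frac{3}{16}L>2E$. This proves (iii), and Lemma 3 gives $J^*\ge L/12$. ∎

### E. Exact constants for small noise

**Theorem 4.** Fix the formation, $V$ and $\varepsilon>0$, and let $\delta\to0$.

(a) If the formation is noncollinear and $\varepsilon<V/\sqrt2$, then
$$J^*=(1+o(1))\,\frac{\delta}{\beta},\qquad \beta=\min\Big\{\sin\frac\theta2,\ \cos\frac\theta2\Big\}.$$

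(b) If the formation is collinear, $r>0$ and $\varepsilon<V$, then
$$J^*=(1+o(1))\sqrt{8\rho\delta}.$$

**Proof.** Fix $\tau\in(0,1)$ and put $\sigma=1-\varepsilon/V$. Constants in $O(\cdot)$ may depend on the formation, $V$, $\varepsilon$ and $\tau$, and $\delta$ is taken sufficiently small. Both controllers below first use Theorem 2 to reach $c=c^*$ and $|e|\le KB$. Afterwards they only translate.

• *Step 1: upper bound in (a).* Here $B=\delta+\delta/\sin\theta=O(\delta)$. Let $n_i=(z^*-o_i)/d_i^*$ and $\psi=\pi/4-\theta/2$. Since $\langle n_1,n_2\rangle=\cos\theta=\sin2\psi$, there is an orthonormal pair $b_1,b_2$ with
$$n_1=b_1\cos\psi+b_2\sin\psi,\qquad n_2=b_1\sin\psi+b_2\cos\psi .$$
Moreover, $\cos\psi-|\sin\psi|=\sqrt2\beta$. Apply
$$v=\frac V{\sqrt2}\sum_{i=1}^2\operatorname{sgn}(\hat d_i-d_i^*)\,b_i. \tag{10}$$

Put $e_i=\langle b_i,e\rangle$, $W=\max_i|e_i|$ and $W_0=(1+\tau)\delta/(\sqrt2\beta)$. Since $\sin\theta\le2\beta$, we have $W_0<KB$. Suppose that $W_0\le W\le2KB$, and let $i$ be any index with $|e_i|=W$. Then
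$$\operatorname{sgn}(e_i)\langle n_i,e\rangle\ge\sqrt2\beta W\ge(1+\tau)\delta .$$
Because $d_i-d_i^*=\langle n_i,e\rangle+O(\delta^2)$, the quantity $\hat d_i-d_i^*$ has the sign of $e_i$, whatever the noise. Hence $\dot W\le\varepsilon-V/\sqrt2<0$.

Initially $W\le KB$, so after a finite time $W\le W_0$ permanently. Thus $J^*\le\sqrt2W_0=(1+\tau)\delta/\beta$.

• *Step 2: lower bound in (a).* One of the unit vectors $b=(b_1\pm b_2)/\sqrt2$ satisfies $|\langle b,n_1\rangle|=|\langle b,n_2\rangle|=\beta$. Put $E=(1-\tau)\delta/\beta$ and
$$P'=P_0+gHb,\qquad H=\varepsilon t/2,\qquad 0\le H\le2E.$$
While both errors are below $E$, we have $|\dot g|\le V/c=O(1)$. So $|\dot P'|\le\varepsilon/2+O(\delta)\le\varepsilon$.

Both local positions are $z^*+O(\delta)$, and $c=c^*+O(\delta)$. The ranges therefore differ by at most $\beta H+O(\delta^2)\le(2-\tau)\delta$. The final separation is $2E$. This is a decoy of level $E$, so $J^*\ge(1-\tau)\delta/\beta$.

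• *Step 3: lower bound in (b).* Put $\ell=\sqrt{8\rho\delta}$. Here $x^*+c^*=R$ and $x^*-c^*=sr$ with $s=\pm1$, so $s/r-1/R=s/\rho$. Whenever $\mathcal E=O(\ell)$, Taylor expansion gives
$$d_1=x+c+\frac{y^2}{2R}+O(\ell^3),\qquad s\,d_2=x-c+\frac{s\,y^2}{2r}+O(\ell^3). \tag{11}$$
Let $E=(1-\tau)\ell$, and let $y$ be the local ordinate of $P_0$. With $H=\varepsilon t/2\in[0,2E]$, define
$$P'=P_0+g\Big(\mathrm jH-\frac14\Big(\frac1R+\frac sr\Big)Q\Big),\qquad Q=(y+H)^2-y^2 .$$
Since $a$ is real, $\operatorname{Im}e$ equals the local ordinate. So while both errors are below $E$, we have $|y|<E$ and $|y+H|<E$, and hence $|Q|\le E^2$.

Also $\dot g$ and $\dot y$ are $O(1)$, so $\dot Q=O(\ell)$ and $|\dot P'|\le\varepsilon/2+O(\ell)\le\varepsilon$. By (11), each pair of ranges differs by at most
$$\frac{|Q|}{4\rho}+O(\ell^3)\le2(1-\tau)^2\delta+O(\delta^{3/2})\le(2-\tau)\delta .$$
The final separation is at least $2E$. Lemma 3 gives $J^*\ge(1-\tau)\ell$.

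• *Step 4: the controller for (b).* The controller keeps the target just on one side of the baseline, where $y^2$ determines $y$. Define
$$\hat x=\frac{\hat d_1^2-\hat d_2^2}{4c^*},\qquad G=2\rho\big(\hat d_2-s(\hat d_1-2c^*)\big),\qquad \ell_1=(1+\tau)\ell .$$
For $|e|=O(\ell)$, equations (2) and (11) give
$$|\hat x-x|=O(\delta),\qquad |G-y^2|\le4\rho\delta+O(\ell^3)<\ell_1^2/2. \tag{12}$$

Let $h_0=2KB/\sigma$, so that $\tau\ell<h_0=O(\ell)$. First apply $v=-\mathrm jV$ for a time $h_0/V$. Afterwards,
$$|e-\mathrm jh_0|\le KB+(1-\sigma)h_0<h_0. \tag{13}$$
Now let $h(t)$ decrease from $h_0$ to $\tau\ell$ at rate $\sigma V/4$ and then stay constant. Apply
$$v=V\Big(\chi+\mathrm j\sqrt{1-\chi^2}\,\operatorname{sgn}\big(G-h^2-\ell_1^2/2\big)\Big),\qquad \chi=\operatorname{sat}\frac{\hat x-x^*}{h}. \tag{14}$$

• *Step 5: an invariant set for (b).* Let $D$ be the distance from $e$ to the segment
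$$I_h=\big\{\mathrm j\lambda:\ h\le\lambda\le\sqrt{h^2+\ell_1^2}\big\}.$$
By (13), $D<h$ initially. We show that $D-h$ decreases whenever $(1-\sigma/4)h\le D\le h$. In this region $|e|=O(\ell)$ and $y\ge h-D\ge0$.

Let $N$ be the unit vector from the nearest point of $I_h$ to $e$, and put $\chi_0=\operatorname{Re}N=(x-x^*)/D$. Since $h\ge\tau\ell$, (12) gives $|\chi-\chi_0|\le\sigma/4+O(\sqrt\delta)$.

If $\operatorname{Im}N>0$, then $y^2>h^2+\ell_1^2$. If $\operatorname{Im}N<0$, then $0\le y<h$. In either case, (12) shows that the sign in (14) is that of $\operatorname{Im}N$. Consequently, including when $\operatorname{Im}N=0$,
$$\langle N,v\rangle/V=\chi\chi_0+\sqrt{(1-\chi^2)(1-\chi_0^2)}\ge1-|\chi-\chi_0| .$$
For the last inequality, assume by symmetry that $\chi\ge\chi_0$, and bound the square root from below by $(1-\chi)(1+\chi_0)$.

The endpoints of $I_h$ move at speed at most $|\dot h|\le\sigma V/4$. Hence
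$$\frac d{dt}(D-h)\le\varepsilon-\langle N,v\rangle+2|\dot h|\le-\frac{\sigma V}4+O(\sqrt\delta)<0 .$$
So $D<h$ at all later times. Once $h=\tau\ell$, we have
$$|e|\le h+\sqrt{h^2+\ell_1^2}\le(1+3\tau)\ell .$$
Thus $J^*\le(1+3\tau)\ell$. Since $\tau$ was arbitrary, both statements follow. ∎

**Remark 5.** The discontinuous laws (10) and (14) can be run on held samples. Holding a reading for a time $T_s$ only enlarges its error bound to $\delta+(V+\varepsilon)T_s$. The leading constants are therefore attained by sampled controllers with $T_s=o(\delta)$.

## IV. Examples and Discussion

### A. Noncollinear formations

The law of cosines and (2) give
$$\beta=\frac{\min\{\sinh\xi^*,|\sin\eta^*|\}}{\sqrt{\sinh^2\xi^*+\sin^2\eta^*}} .$$
The simulations in [1] use $(\xi^*,\eta^*)=(1.2,\pi/2)$. For this shape, Theorem 4 gives $J^*\sim\delta\cosh1.2\approx1.81\,\delta$ for every fixed $0<\varepsilon<V/\sqrt2$. The leading term does not depend on the target speed.

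The smallest value of $1/\beta$ is $\sqrt2$, attained at $\theta=\pi/2$. This agrees with the optimal geometry for static localization by two range sensors [12].

### B. Collinear formations

Suppose the target is to be held at the midpoint, as in the symmetric encirclement of [7]. Then $r=R=c^*$ and $\rho=c^*/2$. Under the hypotheses of Theorem 3, $J^*$ has order
$$\delta+\min\{\varepsilon c^*/V,\ \sqrt{c^*\delta}\}.$$
This gives three regimes, with constants depending only on $\sigma$.

| Speed ratio | Order of $J^*$ |
|---|---|
| $\varepsilon/V\le\delta/c^*$ | $\delta$ |
| $\delta/c^*\le\varepsilon/V\le\sqrt{\delta/c^*}$ | $\varepsilon c^*/V$ |
| $\sqrt{\delta/c^*}\le\varepsilon/V\le1-\sigma$ | $\sqrt{c^*\delta}$ |

An error proportional to the target speed, which is the form of the bound in [1], describes the optimum only in the middle regime. For fixed $0<\varepsilon<V$, Theorem 4 gives $J^*\sim2\sqrt{c^*\delta}$.

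The square-root loss disappears at a focus. If $r=0$, then $\rho=0$, and Theorem 3 gives order $\delta$.

## V. Concluding Remarks

Binocular tracking does not need side information. With exact ranges, any known speed advantage suffices for exponential convergence to any formation. With small bounded range errors, the best accuracy has order $\Psi$, and its leading constant is explicit in the two cases of Theorem 4.

The upper constant and the noise threshold in Theorem 3 are very conservative. We have not determined the leading constant for $r=0$, or for noncollinear formations with $V/\sqrt2\le\varepsilon<V$; in those cases we obtain only the order. Range errors comparable to the baseline, and errors in the baseline itself, are not covered by our controllers.

## VI. Appendix

**Proof A** (Lemma 2). We first note that
$$R\delta/c^*\le2B,\qquad \rho\delta\le B(y^*+B). \tag{15}$$
For the first inequality, $y^*\le r\le R$ and $\delta\le2c^*$ imply that both terms defining $A$ are at least $r\delta/(2c^*)$. Now use $R\le r+2c^*$. The second inequality holds because $\rho\delta$ equals either $Ay^*$ or $A^2$.

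Put $\Delta=\hat z-z^+$, $D=|\Delta|$, $M=(\hat z+z^+)/2$ and $S=|e|+D$. Since $y^*\ge0$, we have $|z^+-z^*|\le|e|$. So $z^+$, $\hat z$ and $M$ all lie within $S$ of $z^*$.

Clipping does not increase errors, so $\cosh\hat\xi$ and $\cos\hat\eta$ are each within $\delta/c^*$ of their true values. The distances from $\hat z$ and $z^+$ to $o_i$ therefore differ by at most $2\delta$. Hence
$$|\langle\Delta,M-o_i\rangle|=\tfrac12\big||\hat z-o_i|^2-|z^+-o_i|^2\big|\le2\delta(d_i^*+S). \tag{16}$$
Subtracting the two inner products and using (15) gives
$$|\operatorname{Re}\Delta|\le4B+2\delta S/c^*. \tag{17}$$

The vectors $M-o_i$ have lengths at most $d_i^*+S$, and their determinant has absolute value $2c^*\operatorname{Im}M$. Cramer's rule and (16) give
$$2c^*D\operatorname{Im}M\le4\delta(r+S)(R+S).$$
Expanding, and using (15) together with $y^*\le\operatorname{Im}M+S$, we obtain
$$(D-4B)\operatorname{Im}M\le4B^2+12BS+2\delta S^2/c^*. \tag{18}$$

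Suppose that $D>\gamma|e|$ and $D>100B/\gamma$. Then $S\le2D/\gamma$ and $B\le\gamma D/100$, so (17) gives $|\operatorname{Re}\Delta|\le0.08D$. Both $\hat z$ and $z^+$ lie in the closed upper half-plane, so $\operatorname{Im}M\ge|\operatorname{Im}\Delta|/2\ge0.46D$. The left side of (18) is then at least $0.44D^2$. The right side is at most $(0.0004+0.24+0.08)D^2$, a contradiction. ∎

**Proof B** (Lemma 3). Fix a controller. Given $\delta'<\delta$, choose $T_s>0$ with $(V+\varepsilon)T_s\le\delta-\delta'$. We generate readings from two hypotheses by sampling the mean of their ranges every $T_s$ time units and holding it. By causality, this determines the vehicle paths one sampling interval at a time. As long as both hypotheses are $\varepsilon$-Lipschitz and their ranges differ by at most $2\delta'$, the readings satisfy (1) for both.

For the first claim, take any $0<\delta'<\delta$ and two stationary targets at distance $2\delta'$. They give two runs with the same vehicle paths, and their errors add up to at least $2\delta'$ at all times. One of the runs has $\limsup\mathcal E\ge\delta'$. Hence $J^*\ge\delta$.

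For the second claim, we build one run in rounds. Each round begins with the target resting for one time unit at its current position $P_0$, with held true ranges as readings. If its error is then at least $E$, the round ends.

Otherwise, start the decoy and generate the readings from $P_0$ and $P'$. By (iii) and continuity, there is a first time at which one of the two errors reaches $E$. Up to that time $c>0$, because $E<R$, so the decoy is well defined. Declare that hypothesis to have been the true target during this part of the round, and end the round. By (i) and (ii), its path and the readings are admissible. Replacing the readings from this time onward does not alter the earlier vehicle paths, so the next round can begin.

Every round lasts at least one time unit and ends with $\mathcal E\ge E$. The rounds therefore form a run with $\limsup\mathcal E\ge E$. ∎
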